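# The worst-case advantage of event-triggered over periodic control under hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much event-triggered control (ETC) can gain over periodic control when state and input constraints must hold for all bounded uncertainties. We consider stabilizable and detectable linear plants that start at rest, compact, convex and symmetric constraint and uncertainty sets, and a token bucket traffic specification of fixed rate. ETC may use any actuator that has no sensor of its own. The periodic controller obeys the same specification, may be nonlinear, and sends one period of inputs per packet. Over all bucket sizes and all such plants with settling time $T$, the largest factor by which ETC increases the tolerable uncertainty is $\Theta(\log T)$ with state measurements and $\Theta(T\log T)$ with output measurements. The upper bounds are independent of the plant order and the bucket size, while the matching examples use orders and bucket sizes that grow with $T$. As a consequence, tube designs that treat the innovation of a Luenberger observer as an arbitrary bounded signal can lose a factor of order $T$.

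## I. Introduction

Event-triggered control (ETC) is used in Networked Control Systems (NCSs) in the expectation that it makes better use of the network than periodic control. For stochastic disturbances and quadratic costs, this expectation is well founded [2], [3]. For the $\ell_2$ gain, the known results are more cautious. Mi and Mirkin [4] match the optimal periodic gain without transmitting more often, but certain disturbances remove the savings. Antunes and Hespanha [5] show, for state feedback and under regularity assumptions, that ETC cannot improve both the $\ell_2$ gain and the rate of an optimal periodic controller.

Safety requirements call for a third criterion, namely constraint satisfaction under persistent bounded uncertainty. Here, ETC has been designed to retain the worst-case bounds of a given linear controller [6]. Wildhagen and Allgöwer [1] developed a rollout ETC that handles output feedback, hard constraints and a token bucket traffic specification (TS). Its tube is sized for inter-transmission intervals at least as long as the base period of the TS, so the same tube is valid for periodic transmissions. This leaves open whether any triggering rule can guarantee substantially more than periodic control on the same network.

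In this article, we answer this question for linear plants that start at rest and have symmetric convex constraint and uncertainty sets. Let $\rho_{\rm ET}$ and $\rho_{\rm per}$ be the smallest scalings of the constraints that ETC and periodic control can guarantee. The periodic controller sends one period of inputs per packet. We fix the rate of the TS and take the supremum over all bucket sizes and all plants with settling time $T$ (Definition 3). We prove that
$$
\sup\frac{\rho_{\rm per}}{\rho_{\rm ET}}=
\begin{cases}\Theta(\log T)&\text{with state measurements,}\\ \Theta(T\log T)&\text{with output measurements.}\end{cases}
$$
The advantage of ETC is thus unbounded even in the worst case, and its growth depends on what the sensor measures. Lower bounds of order $\log T$ and $T$, respectively, hold against every time-triggered schedule of a given rate below one. If both competitors use a zero-order hold (ZOH), a gap of order $T$ already occurs with state measurements. All our examples have orders and bucket sizes that grow with $T$.

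The closest earlier result is [5], from which we take the idea of a disturbance that simulates the trigger before acting. We need no regularity of the trigger, and the other ingredients are different. For state measurements, we use minimum-distance duality, as in $\ell_1$ optimal control [7], and run many random shifts of a dual solution against the ETC. For output measurements, we adapt Littlestone's online prediction algorithm [8] (see [9] for real-valued losses) and use a theorem of Kleitman [10]. In both cases, the central step is a weak-type inequality that follows from the bandwidth limit.

Section II describes the NCS. Section III derives the upper bounds, and Section IV shows that they are attained. Section V gives a summary and outlook. Three longer proofs are deferred to the Appendix.

Time intervals are sets of integers, and $|I|$ is the cardinality of $I$. A set $S$ is symmetric if $S=-S$, and $\oplus$ is Minkowski addition. We write $\mathsf P$ and $\mathsf E$ for probability and expectation. All probability spaces are finite and serve only as a proof device.

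## II. NCS Architecture

### A. Plant

We consider
$$
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),\qquad x(0)=0, \tag{1}
$$
with $w(k)\in\mathbb W$, $v(k)\in\mathbb V$, and constraint sets $\mathbb X$ and $\mathbb U$ for the state and input. The following is assumed throughout.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable. The sets $\mathbb X,\mathbb U,\mathbb W,\mathbb V$ are nonempty, compact, convex and symmetric, and $\mathbb X,\mathbb U$ have nonempty interior.

We write $z=(x,u)$ and let $\|z\|$ be the norm with unit ball $\mathbb X\times\mathbb U$. Its dual norm is $\|\cdot\|_*$. We speak of *state measurements* if $C=I$ and $\mathbb V=\{0\}$.

Let $\mathcal D$ be the set of sequences $d=(w,v)$ with values in $\mathbb W\times\mathbb V$. The *free state* $\xi(k;d)$ and the *free output* are the state and output of (1) for $u=0$ (cf. the purified outputs of [12]). We write $d\sim_k d'$ if the two free outputs agree at times $0,\dots,k$. With state measurements, this means that $w$ and $w'$ agree before time $k$.

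### B. Smart sensor and actuator

At time $k$, the sensor measures $y(k)$ and decides whether to transmit ($\gamma(k)=1$) or not ($\gamma(k)=0$). Packets have arbitrary content and arrive without delay. The actuator computes $u(k)$ from the packets and their arrival times. The sensor can reproduce this computation, so its information is exactly the free output. All such schemes satisfy the following definition.

**Definition 2.** A *policy* assigns sequences $\gamma$ and $u$ to each $d\in\mathcal D$ such that:

- (P1) If $d\sim_k d'$, then $\gamma(k)$ and $u(k)$ are the same for $d$ and $d'$.
- (P2) If $d\sim_s d'$ and neither causes a transmission in $(s,k]$, then $u(k)$ is the same for $d$ and $d'$.

This covers the ZOH and prediction-based actuators of [1], as well as actuators that draw conclusions from silence. It does not cover actuators with local measurements.

A policy is *time-triggered* if $\gamma$ does not depend on $d$. It is *periodic* with period $M$ if it transmits exactly at the multiples of $M$. We call $[jM,(j+1)M)$ *block $j$*. A periodic policy is thus any rule whose inputs in block $j$ depend only on the free output up to time $jM$. It is implemented by sending $M$ inputs per packet.

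### C. Network and token bucket TS

For integers $1\le g<c\le b$, the bucket level obeys
$$\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\;b\},\qquad\beta(0)=b.$$
A policy is *admissible* if $\beta(k)\ge0$ for all $k$ and $d$. With $r:=g/c$, this is equivalent to
$$
\sum_{k\in I}\gamma(k)\le \frac bc+r|I|\quad\text{for all intervals }I\text{ and all }d\in\mathcal D. \tag{2}
$$
Periodic policies with the *base period* $\lceil c/g\rceil$ are admissible. This period is our main interest, but the upper bounds hold for every integer $M$ with $2\le M\le\lceil c/g\rceil$. We define
$$
\eta:=1-r(M-1)>0,\qquad \sigma:=\max\{\eta/M,\;1-rM\}.
$$

### D. Overall NCS

The *level* of a policy is $\sup_{d\in\mathcal D}\sup_k\|z(k)\|$. Let $\rho_{\rm ET}$ be the infimal level of admissible policies and $\rho_{\rm per}$ that of periodic policies. By homogeneity, their reciprocals are the supremal scalings of $\mathbb W\times\mathbb V$ for which the constraints can be met.

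Let $\mathbb K$ be the set of states from which $\|z\|\le1$ can be maintained forever when $w=0$. It is a compact, convex and symmetric neighborhood of the origin contained in $\mathbb X$. We denote its norm by $|\cdot|_{\mathbb K}$. Let $\mathbb E_k$ be the set of states $\xi(k;d)$ for which $d\in\mathcal D$ has zero free output before time $k$.

**Definition 3.** An integer $T\ge1$ is a *settling time* if:

- (S1) For $w=0$, every state in $\mathbb K$ can be steered into $\frac12\mathbb K$ in $T$ steps with $\|z\|\le2$.
- (S2) $\mathbb E_k\subseteq2\mathbb E_T$ for all $k$.

Neither condition involves the network. With state measurements, (S2) always holds.

**Lemma 4.** A settling time $T$ exists, and every larger integer is also one. For $w=0$ and any initial state $x$, there is an input with
$$
\|z(k)\|\le 2^{1-\lfloor k/T\rfloor}|x|_{\mathbb K},\qquad k\ge0. \tag{3}
$$

*Proof.* Choose a stabilizing linear feedback and $\epsilon\in(0,1)$ such that this feedback keeps $\|z\|\le1$ from $\epsilon\mathbb K$. Split $x\in\mathbb K$ as $(1-\epsilon)x+\epsilon x$. Keep the first part in $(1-\epsilon)\mathbb K$ and apply the feedback to the second. Then $\|z\|\le2$, and the state reaches $(1-\epsilon/2)\mathbb K$ in a time independent of $x$. Repeating this gives (S1), and iterating (S1) gives (3).

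Let $A-L_oC$ be Schur. While the free output vanishes, $\xi(k+1)=(A-L_oC)\xi(k)+w(k)-L_ov(k)$. Hence the increasing, convex and symmetric sets $\mathbb E_k$ have a bounded union. This union, scaled by $\frac12$, lies in the convex hull of finitely many of its points, and therefore in one $\mathbb E_T$. Both conditions persist when $T$ increases. ∎

From now on, $T$ is a settling time and $N:=\lceil T/M\rceil$.

## III. Bounding the advantage of event-triggering

We fix an admissible policy of level at most $\rho>0$ and call it *the ETC*. From it, we derive a periodic policy.

Both proofs use the following estimate. Suppose that at most $N$ random variables $a_j$ satisfy $a_j\le c_0$ and $t\sum_j\mathsf P(a_j>t)\le c_0$ for all $t>0$. Then
$$
\sum_j\mathsf E a_j\le\int_0^{c_0}\min\{N,c_0/t\}\,dt=c_0(1+\ln N). \tag{4}
$$

### A. State measurements

Let $\varphi=(\varphi_x,\varphi_u)$ be a finitely supported sequence that vanishes at negative times. For $k\in\mathbb Z$, put
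$$
\pi(k):=\sum_{i>k}(A^{i-k-1})^\top\varphi_x(i),\qquad \psi(k):=\varphi_u(k)+B^\top\pi(k).
$$
Every trajectory that starts at rest, at any initial time, satisfies
$$
\sum_k\langle\varphi(k),z(k)\rangle=\sum_k\langle\psi(k),u(k)\rangle+\sum_k\langle\pi(k),w(k)\rangle. \tag{5}
$$
We write $\pi_j$ and $w_j$ for the restrictions to block $j$. The next definition describes a random obstruction to periodic control.

**Definition 5.** A *certificate* of depth $n$ consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$, a random $\varphi$, and random $\delta_0,\dots,\delta_{n-1}\in\mathbb W^M$ such that:

- (C1) $\sum_k\|\varphi(k)\|_*\le1$ for every outcome.
- (C2) $\mathsf E[\psi(k)\mid\mathcal F_{\min\{j,n\}}]=0$ for all $j\ge0$ and all $k$ in block $j$.
- (C3) $\delta_j$ is $\mathcal F_{j+1}$-measurable and $\mathsf E[\delta_j\mid\mathcal F_j]=0$.

Its *gains* are $a_j:=\mathsf E[\langle\pi_j,\delta_j\rangle\mid\mathcal F_j]$.

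The ETC can counter a large gain by transmitting, but it cannot do so for many shifted certificates at once. This leads to the following lemma, proved in Appendix A.

**Lemma 6.** Assume state measurements and let $K:=4\sigma^{-1}\ln(2/\sigma)$. Every certificate satisfies $t\sum_j\mathsf P(a_j>t)\le K\rho$ for all $t>0$, and $a_j\le K\rho$ for all $j$.

**Theorem 7 (State measurements).** With state measurements, and for every bucket size,
$$
\rho_{\rm per}\le 48\,\sigma^{-1}\ln(2/\sigma)\,(1+\ln N)\,\rho_{\rm ET}.
$$

*Proof.* Let $\Gamma:=\rho+2K\rho(1+\ln N)$. We first achieve level $\Gamma$ for disturbances supported on the first $N$ blocks.

Fix a finite set $\Omega$ of such disturbances and a horizon $H$. Let $S$ be the minimum of $\max_{w\in\Omega,\,k<H}\|z(k)\|$ over periodic policies, and suppose $S>0$. This is the distance, in a finite-dimensional normed space, from the free response to the subspace of responses to periodic input rules. By duality, there are vectors $\Phi(w,k)$ with $\sum_{w,k}\|\Phi(w,k)\|_*=1$ that annihilate this subspace and have value $S$ on the free response.

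Put $\mathsf P(w):=\sum_k\|\Phi(w,k)\|_*$, discard outcomes of probability zero, and set $\varphi(k):=\Phi(w,k)/\mathsf P(w)$. Let $\mathcal F_j$ be generated by $w_0,\dots,w_{j-1}$. Then (C1) holds. By (5), the two properties of $\Phi$ give (C2) and $S=\sum_j\mathsf E\langle\pi_j,w_j\rangle$.

Define $\bar w_j:=\mathsf E[w_j\mid\mathcal F_j]$ and $\delta_j:=(w_j-\bar w_j)/2$. Both lie in $\mathbb W^M$. We obtain a certificate of depth $N$ with
$$
S=\sum_j\mathsf E\langle\pi_j,\bar w_j\rangle+2\sum_j\mathsf E a_j .
$$
When the ETC is driven by $\bar w$, its inputs in block $j$ are $\mathcal F_j$-measurable. Thus (5), (C1) and (C2) bound the first sum by $\rho$. Lemma 6 and (4) now give $S\le\Gamma$.

The periodic input rules with values in $\Gamma\mathbb U$ form a product of compact sets. Each requirement $\|z(k)\|\le\Gamma$, for one disturbance and one time, defines a closed subset. We have shown that any finitely many of these subsets intersect. Hence one periodic policy satisfies all requirements.

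Now split an arbitrary disturbance into windows of $N$ blocks, which the sensor can do because it measures the state. Apply a shifted copy of the above policy to each part and add the inputs. At the end of a window, the corresponding part of the state is known and lies in $\Gamma\mathbb K$. From then on, replace its input by the one in (3). The current window contributes at most $\Gamma$ to $\|z\|$, and the finished windows at most $2\Gamma\sum_{i\ge0}2^{-i}$. Therefore $\rho_{\rm per}\le5\Gamma$. The claim follows from $\sigma\le1$ by letting $\rho\downarrow\rho_{\rm ET}$. ∎

At the base period, $\sigma\ge1/(cM)$. If instead the periodic policy is given at least twice the rate, so that $rM\le\frac12$, the factor is at most $134(1+\ln N)$.

### B. Output measurements

Now uncertainty can accumulate unobserved and appear in the output all at once. We measure prediction errors by the seminorms
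$$
\|e\|_k:=\max_{k\le i\le k+M}|\xi(i;e)|_{\mathbb K}.
$$

**Lemma 8.** Let $d,d'\in\mathcal D$. Suppose that $d\sim_{k+M}d'$, or that $d\sim_kd'$ and neither causes a transmission of the ETC in $(k,k+M)$. Then $\|d-d'\|_k\le2\rho$.

*Proof.* By (P1) and (P2), the inputs agree before time $k+M$. For $i\le k+M$, the vector $\xi(i;d-d')$ is therefore a difference of two closed-loop states. Every closed-loop state lies in $\rho\mathbb K$, since the ETC maintains $\|z\|\le\rho$ if the disturbance vanishes from then on. ∎

**Definition 9.** A *tree* of depth $n$ at time $k_0$ is a family $d_\nu\in\mathcal D$, indexed by the words $\nu$ over $\{+,-\}$ of length $|\nu|\le n$, such that $d_{\nu\pm}\sim_{k_0+|\nu|M}d_\nu$ whenever $|\nu|<n$. Its *gaps* are
$$a(\nu):=\|d_{\nu+}-d_{\nu-}\|_{k_0+|\nu|M}.$$
For $j<n$, we let $a_j$ be the gap at a uniformly random word of length $j$.

The counterpart of Lemma 6 is proved in Appendix B.

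**Lemma 10.** Let $K':=522\,NM/\eta^2$. Every tree of depth at most $N$ satisfies $t\sum_j\mathsf P(a_j>t)\le K'\rho$ for all $t>0$, and $a_j\le K'\rho$ for all $j$.

**Theorem 11 (Output measurements).** For every plant satisfying Assumption 1 and every bucket size,
$$
\rho_{\rm per}\le3200\,\eta^{-2}NM\,(1+\ln N)\,\rho_{\rm ET}.
$$

*Proof.* We first construct estimates $\hat d_j\in\mathcal D$ of the true sequence $d$, available at time $jM$. Group the blocks into windows of $N$. For a window $[j_0,j_0+N)$, set $R_{j_0+N}:=0$ and
$$
R_j(d):=\tfrac12\sup_{d^+,\,d^-\sim_{jM}\,d}\Big(\|d^+-d^-\|_{jM}+R_{j+1}(d^+)+R_{j+1}(d^-)\Big),
$$
where $d^\pm$ range over $\mathcal D$. Unrolling the recursion expresses $2R_j(d)$ as a supremum of expected sums of gaps over trees. By Lemma 10 and (4), $2R_j\le K'\rho(1+\ln N)$.

In each class of $\sim_{jM}$, choose an element that maximizes $R_{j+1}$ to within $\rho$. Let $\hat d_j$ be the element chosen in the class of $d$, and put $\ell_j:=\|d-\hat d_j\|_{jM}$. Taking $d^+=d$ and $d^-=\hat d_j$ gives
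$$2R_j(d)\ge\ell_j+2R_{j+1}(d)-\rho.$$
Summing over any window yields
$$
\sum_j(\ell_j+2\rho)\le G:=K'\rho(1+\ln N)+3N\rho. \tag{6}
$$

Next we define the input. Let $\bar w$ agree, on each block $j$, with the $w$-component of $\hat d_j$, and put $\bar d:=(\bar w,0)\in\mathcal D$. Define the corrections
$$\zeta_i:=\xi\big((i+1)M;\hat d_{i+1}-\hat d_i\big).$$
Since $\hat d_{i+1}\sim_{(i+1)M}d$, Lemma 8 gives $|\zeta_i|_{\mathbb K}\le\ell_i+2\rho$. By induction on $j$, we have for $k$ in block $j$
$$
\xi(k;d)=\xi(k;d-\hat d_j)+\xi(k;\bar d)+\sum_{i<j}A^{k-(i+1)M}\zeta_i .
$$
Apply the input that the ETC would produce for $\bar d$. For each $i$, add the input from (3) for the state $\zeta_i$, started at time $(i+1)M$. All inputs needed in block $j$ are known at time $jM$, so this policy is periodic. It satisfies
$$
\|z(k)\|\le\ell_j+\rho+\sum_{i<j}2^{1-\lfloor(k-(i+1)M)/T\rfloor}(\ell_i+2\rho).
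$$
By (6), the current window contributes at most $2G$, and the $n$-th preceding window at most $2^{2-n}G$. Hence $\rho_{\rm per}\le6G$. The claim follows by letting $\rho\downarrow\rho_{\rm ET}$. ∎

## IV. Attaining the bounds

In this section, $M=\lceil c/g\rceil$. We fix an integer $p\ge1$ and the weights $\lambda_j:=1/(p+1-j)$, $j\in[1,p]$. They increase with $j$, and their sum is at least $\ln(p+1)$.

### A. Preliminaries: pipeline plants

A *pipeline plant* with $L$ stages processes jobs $\tau\in\mathbb Z$. Job $\tau$ is in stage $i$ at time $\tau+i$. There it receives a disturbance vector $\omega_i$ and an input vector $u_i$, either of which may be absent. The state records what the jobs have received:
$$
x_1(k+1)=(\omega_1(k),u_1(k)),\qquad x_i(k+1)=(x_{i-1}(k),\omega_i(k),u_i(k)),\quad i\in[2,L].
$$
The set $\mathbb W$ is given by $\sum_i\|\omega_i(k)\|_1\le1$. The output is noise-free and has the form $(C_1x_1,\dots,C_Lx_L)$. A seminorm $J(x_L)$ gives the *cost* of a finished job, and
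$$
\mathbb X=\{J(x_L)\le1,\ \|x\|_\infty\le R\},\qquad\mathbb U=\{\|u\|_\infty\le R\}.
$$
Here $R\ge1$ bounds the inputs of the ETC constructed in each example. The level of any policy is at least its supremal cost. The level of that ETC is at most the maximum of $1$ and its supremal cost.

Since $A^L=0$, Assumption 1 holds. Moreover, $L$ is a settling time. For (S1), take an input that maintains $\|z\|\le1$ and set it to zero for all newly entering jobs. The state then vanishes after $L$ steps. For (S2), delete the disturbances of all jobs that are no longer recorded at time $k$. This preserves the state at time $k$ and the zero output, so $\mathbb E_k\subseteq\mathbb E_L$.

The *mass* $\kappa$ of a job is the sum of $\|\omega_i\|_1$ over its stages. The jobs that occupy a stage during an interval $I$, or immediately before it, satisfy
$$
\sum\kappa\le|I|+2L. \tag{7}
$$
Below, $\omega_i$ and $u_i$ refer to the values received by one job.

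### B. State measurements

**Theorem 12.** Let $b\ge c+2g(p+1)$. There is a plant with state measurements and settling time $p+1$ such that $\rho_{\rm ET}\le2\ln(1+1/r)$, whereas every time-triggered policy whose transmission times have upper density at most $r'<1$ has level at least $(1-r')\ln(p+1)$.

*Proof.* Take $L=p+1$, scalars $\omega_1,\dots,\omega_p$ and $u_2,\dots,u_{p+1}$, and
$$J=\sum_{j=1}^p\lambda_j|\omega_j-u_{j+1}|.$$
At a transmission, the ETC sets $u_{j+1}=\omega_j$ for all current jobs. Otherwise it applies zero. A job *requests* a transmission if silence would raise its partial cost above $\theta:=2\ln(1+1/r)$. The ETC transmits exactly when there is a request, so all costs are at most $\theta$.

Suppose a job's first request concerns term $j$. It then makes at most $n:=p+1-j$ requests in total. Since $|\omega_i|\le1$,
$$
\theta<\sum_{i\le j}\lambda_i|\omega_i|\le\int_0^\kappa\frac{ds}{n+\lfloor s\rfloor}\le2\ln(1+\kappa/n).
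$$
Thus $n<r\kappa$, and (7) implies (2).

For a time-triggered policy, disturb only job $\tau\ge0$ and choose $\omega_j=\pm1$ successively. If time $\tau+j+1$ is silent, then $u_{j+1}$ does not depend on $\omega_j$, and one sign gives $|\omega_j-u_{j+1}|\ge1$. The level is therefore at least $\sum_j\lambda_j(1-\gamma(\tau+j+1))$. Averaging over $\tau$ completes the proof. ∎

### C. Output measurements

The next example combines two effects. A job collects its disturbance unobserved, so that large jobs are rare. In addition, a timely transmission allows the controller to cancel earlier errors. The proof is in Appendix C.

**Theorem 13.** Let $b\ge c+2gp(M+1)$. There is a plant with settling time $p(M+1)$ such that
$$\rho_{\rm ET}\le12(2M+1)/r\qquad\text{and}\qquad\rho_{\rm per}\ge p\ln(p+1).$$

### D. ZOH actuator and arbitrary schedules

A *ZOH policy* satisfies $u(k)=u(k-1)$ whenever $\gamma(k)=0$. The following result shows that Theorem 7 fails if both competitors are restricted in this way.

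**Proposition 14.** Let $b\ge c+2g(p+1)$. There is a plant with scalar input and output and settling time $p+1$ for which an admissible ZOH policy has level at most $2/r$. Every time-triggered policy with infinitely many silent times has level at least $p$. If the state is measured instead, every such ZOH policy still has level at least $p/2$.

*Proof.* Take $L=p+1$ and scalars $\omega_1,\dots,\omega_p$ with sum $\mu$. In the last stage, the output shows $\mu$ and the job receives the input $u$. Let $J=|\mu-u|$.

The ETC applies $u=\mu$ if $|\mu|>2/r$ and $u=0$ otherwise, and it transmits when $u$ changes. Each job with $|\mu|>2/r$ accounts for at most two transmissions, so (7) implies (2).

For a time-triggered policy, choose a job $\tau\ge0$ whose last stage falls on a silent time, and disturb only this job. The cases $\mu=\pm p$ lead to the same input, so one of them costs at least $p$. With a ZOH and any measurements, a job with $\mu=p$ receives the same input as its predecessor, which has $\mu=0$. One of the two costs is at least $p/2$. ∎

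### E. Consequences

Theorems 7 and 11–13 together give the main result.

**Corollary 15.** Fix $g<c$ and $M=\lceil c/g\rceil$. Take the supremum of $\rho_{\rm per}/\rho_{\rm ET}$ over all bucket sizes and all plants satisfying Assumption 1 with settling time $T$ and $0<\rho_{\rm ET}<\infty$. As $T\to\infty$, it is $\Theta(T\log T)$. Restricted to state measurements, it is $\Theta(\log T)$. The constants depend only on $g$ and $c$.

The difference between the two laws has a consequence for tube designs such as that of [1]. Consider a Luenberger observer with gain $L_o$ and $\hat x(0)=0$, whose error stays in a compact, convex and symmetric set $\Psi$. Then
$$
\hat x(k+1)=A\hat x(k)+Bu(k)+\delta(k),\qquad\delta(k)\in L_o(C\Psi\oplus\mathbb V). \tag{8}
$$
We say that a design *certifies level $\rho$ through the observer* if it is an admissible policy for (8), with $\hat x$ measured, that ensures $\{\hat x\}\oplus\Psi\subseteq\rho\mathbb X$ and $u\in\rho\mathbb U$ for every sequence $\delta$ allowed in (8).

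**Corollary 16.** On the plants of Theorem 13, with $T=p(M+1)$, every level certified through an observer satisfies $\rho\ge c_1T\rho_{\rm ET}$. The constant $c_1>0$ depends only on $g$ and $c$.

*Proof.* The requirement at $k=0$ gives $\Psi\subseteq\rho\mathbb X$. System (8) has state measurements and settling time $T$. Theorem 7 gives a periodic policy for it, which is also a periodic policy for (1). Adding the estimation error, we obtain
$$\rho_{\rm per}\le\big(1+48\sigma^{-1}\ln(2/\sigma)(1+\ln N)\big)\rho.$$
The claim follows by comparison with Theorem 13. ∎

## V. Summary and Outlook

For linear plants with symmetric convex constraints and uncertainties, we determined the order of the largest worst-case advantage of ETC over periodic control with buffered inputs. With state measurements, no triggering rule and no bucket size gains more than a factor logarithmic in the settling time. With output measurements, the factor can be of order $T\log T$, and a design that bounds each observer innovation separately can forfeit a factor of order $T$.

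The periodic policies are obtained by existence arguments, and we do not address their computation. Also left open are the sharp dependence on the plant order, the case of a fixed bucket size, asymmetric sets, and an upper bound for ZOH actuators.

## Appendix

### A. Proof of Lemma 6

Let the certificate have depth $n$, and suppose $n_t:=\sum_j\mathsf P(a_j>t)>0$. Put $q:=\ln(2/\sigma)/n_t$ and $Q:=\lceil q\rceil$. Let $h=1$ if $\sigma=\eta/M$, and $h=M$ otherwise. The multiples of $h$ are called *grid times*. Let $H$ be a large multiple of $M$. Terms $O(1)$ are bounded independently of $H$.

*Construction of a disturbance.* At each grid time $s\in[0,H)$, start $Q$ copies of the certificate. Give each copy $\alpha$ a multiplier $\chi_\alpha$ that equals $+1$ and $-1$ with probability $q/(2Q)$ each, and is zero otherwise. All copies and multipliers are independent. A copy started at $s$ is *ready* at time $s+jM$, $j\in[0,n)$, if $\chi_\alpha\ne0$ and $a_j^\alpha>t$.

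Starting from $k=0$, and with $w$ already defined before $k$, repeat the following while $k<H$.

1. *Forcing step.* If some continuation of $w$ in $\mathbb W$ causes a transmission in $(k,k+M)$, choose one by a fixed rule depending only on the past of $w$. Follow it until the first grid time $k'$ at or after its first such transmission. Continue from $k'$.
2. *Quiet step.* Otherwise, *select* the first ready copy $\alpha$ in a fixed order and play $\chi_\alpha\delta_j^\alpha$ on $[k,k+M)$. If no copy is ready, play zero. Continue from $k+M$.

Afterwards, set $w=0$. Write $w=w^{\rm f}+w^{\rm q}$ for the parts played in forcing and quiet steps. Both $w$ and $w^{\rm f}$ take values in $\mathbb W$.

Let $z=(x,u)$ be the difference between the ETC's responses to $w$ and to $w^{\rm f}$. It is a trajectory of the plant with disturbance $w^{\rm q}$, and $\|z\|\le2\rho$. With $s_\alpha$ the starting time of copy $\alpha$, define
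$$
Z:=\sum_\alpha\chi_\alpha\sum_k\langle\varphi^\alpha(k-s_\alpha),z(k)\rangle .
$$
By (C1),
$$
\mathsf EZ\le2\rho qH/h. \tag{9}
$$

*Input terms.* We expand $Z$ by (5) and show that the input terms have zero mean. Fix a copy $\alpha$ started at $s$. For $k<s$, the input $u(k)$ does not depend on this copy or its multiplier, and $\mathsf E\chi_\alpha=0$.

For $j\ge0$, let $\mathcal G_j^\alpha$ be generated by all multipliers, all other copies and $\mathcal F^\alpha_{\min\{j,n\}}$. The type of each step begun before $s+(j+1)M$, and the copy selected in it, are $\mathcal G_j^\alpha$-measurable. So is $w^{\rm f}$ before that time.

The only other quantity that can enter $w$ before that time is $\delta_j^\alpha$, and it enters only if $\alpha$ is selected at $s+jM$. That step is quiet, so by (P1) and (P2) the ETC's inputs before $s+(j+1)M$ do not depend on $\delta^\alpha_j$. Thus $u(k)$ is $\mathcal G_j^\alpha$-measurable whenever $k-s$ lies in block $j$. By (C2) and independence, the corresponding term has zero mean.

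*Disturbance terms.* The event that $\alpha$ is selected at $s+jM$ belongs to $\mathcal G_j^\alpha$. On this event, condition on $\mathcal G_j^\alpha$. By (C3), the pairing of $\chi_\alpha\delta_j^\alpha$ with the sequence $\pi$ of any other copy has zero mean. Its pairing with $\chi_\alpha\pi_j^\alpha$ has mean $a_j^\alpha>t$. Consequently,
$$
\mathsf EZ\ge t\,\mathsf E[\text{number of selections}]. \tag{10}
$$

*Number of selections.* Each forcing step has a transmission in $(k,k']$. By (2), there are at most $rH+O(1)$ such steps. Their length is at most $M-1$ if $h=1$, and equals $M$ if $h=M$. Quiet steps have length $M$. In both cases, there are therefore at least $\sigma H/h-O(1)$ quiet steps.

At any grid time in $[nM,H)$, the probability that no copy is ready is
$$
\prod_{j<n}\Big(1-\frac qQ\,\mathsf P(a_j>t)\Big)^Q\le e^{-qn_t}=\frac\sigma2 .
$$
The number of selections is at least the number of quiet steps minus the number of grid times in $[0,H)$ without a ready copy. Its expectation is thus at least $\sigma H/(2h)-O(1)$. Combining this with (9) and (10) and letting $H\to\infty$ gives $t\sigma/2\le2\rho q$, that is, $tn_t\le K\rho$.

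*Pointwise bound.* Condition on an atom of $\mathcal F_j$, discard the times before $jM$, and shift the origin to $jM$. The values $\pi(k)$ and $\psi(k)$ depend only on $\varphi$ at times $k$ and later. We therefore obtain a certificate whose first gain is the constant value of $a_j$ on that atom. The inequality just proved gives $t\le K\rho$ for all $0<t<a_j$. ∎

### B. Proof of Lemma 10

We use Kleitman's theorem [10] in its normed-space form [11, §4]. Let $f_1,\dots,f_X$ have norm at least $1$. Then a family of subsets of $[1,X]$ whose subset sums have pairwise distances less than $1$ has at most $\binom X{\lfloor X/2\rfloor}\le2^X/\sqrt X$ members. Passing to a quotient extends this to seminorms.

Let the tree have depth $n\le N$, and put $T_0:=NM\ge T$. Suppose $n_t:=\sum_j\mathsf P(a_j>t)>0$.

*Localization.* For a leaf $\varepsilon$, the sequence $(d_\varepsilon-d_\emptyset)/2$ belongs to $\mathcal D$ and has zero free output up to time $k_0$. By (S2), its part before $k_0$ can be replaced by $T_0$ values in $2(\mathbb W\times\mathbb V)$ that give zero output and the same final state. Keep the next $T_0$ values and set the rest to zero. This yields a sequence $e_\varepsilon$ supported on $[0,2T_0)$.

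Let the leaves $\varepsilon$ and $\varepsilon'$ extend $\nu+$ and $\nu-$, where $|\nu|=j$. By Lemma 8, $d_\varepsilon$ and $d_{\varepsilon'}$ are within $2\rho$ of $d_{\nu+}$ and $d_{\nu-}$, respectively, in $\|\cdot\|_{k_0+jM}$. Hence
$$
e_\varepsilon\sim_{T_0+jM}e_{\varepsilon'},\qquad\|e_\varepsilon-e_{\varepsilon'}\|_{T_0+jM}\ge\frac{a(\nu)-4\rho}2. \tag{11}
$$

*Construction of a disturbance.* Put $Q:=\lceil32T_0/(\eta^2n_t)\rceil$ and assume, for contradiction, that $t\ge(16Q+4)\rho$. Divide a long interval $[0,H)$ into intervals of length $2T_0$. For each of them, draw $Q$ pairs $(s,\varepsilon)$, with $s$ uniform in the interval and $\varepsilon$ a uniform leaf, all independently. Let
$$
d:=\frac1{4Q}\sum_{(s,\varepsilon)}e_\varepsilon(\cdot-s).
$$
At most $2Q$ summands are nonzero at any time, so $d\in\mathcal D$.

*Probability of silence.* Fix $k\in[2T_0,H)$. Call a pair *active* if $k=s+T_0+jM$ for some $j\in[0,n)$ with $a(\varepsilon_1\cdots\varepsilon_j)>t$. The number $X$ of active pairs is a sum of independent indicators with mean $Qn_t/(2T_0)\ge16/\eta^2$. Chebyshev's inequality gives $\mathsf P(X\le8/\eta^2)\le\eta^2/4$.

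Condition on everything except the letter $\varepsilon_{j+1}$ of each active pair. These $X$ letters remain independent and uniform. The possible sequences $d$ are translates of the subset sums of $X$ vectors. By (11), each of these vectors has seminorm $\|\cdot\|_k$ greater than $(t-4\rho)/(8Q)\ge2\rho$, and all possible $d$ are $\sim_k$-equivalent.

By Lemma 8, those $d$ that cause no transmission in $(k,k+M)$ have pairwise distances at most $2\rho$. Kleitman's theorem bounds their fraction by $X^{-1/2}$. Therefore
$$
\mathsf P\big(\text{no transmission in }(k,k+M)\big)\le\frac{\eta^2}4+\frac\eta{\sqrt8}\le0.61\,\eta .
$$
On the other hand, each transmission lies in $(k,k+M)$ for at most $M-1$ values of $k$. By (2), at least $\eta H-O(1)$ of the intervals with $k\in[0,H)$ contain no transmission, for every $d$. This is a contradiction for large $H$.

We conclude that $t<(16Q+4)\rho$. Since $n_t\le N$ and $M\ge2$,
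$$tn_t\le(512\,T_0/\eta^2+20N)\rho\le K'\rho.$$
Applying this to the depth-one tree $(d_\nu,d_{\nu+},d_{\nu-})$ gives $a(\nu)\le K'\rho$. ∎

### C. Proof of Theorem 13

*Plant.* Take $L=p(M+1)$. In each of the stages $1,\dots,p$, a job receives a vector $\omega_i$ indexed by the leaves $\varepsilon\in\{\pm1\}^p$. For a word $\nu$, let $\mu(\nu)$ be the sum of the entries of $\sum_i\omega_i$ over all leaves that extend $\nu$. Put
$$
\Delta(\nu):=\mu(\nu+)-\mu(\nu-),\qquad\mu_j:=\sum_{|\nu|=j}|\mu(\nu)|\le\kappa .
$$
We call stage $p+jM$ the job's *step $j$*, $j\in[1,p]$. At this step, the output shows $\mu(\nu)$ for all $|\nu|=j$, and the job receives inputs $u(\nu)$, $|\nu|=j-1$. There are no other inputs or outputs. With $\varepsilon_{<j}:=\varepsilon_1\cdots\varepsilon_{j-1}$, the cost is
$$
J=\max_\varepsilon\Big|\sum_{j=1}^p\varepsilon_j\big(\lambda_j\Delta(\varepsilon_{<j})-u(\varepsilon_{<j})\big)\Big|. \tag{12}
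$$

*Periodic policies.* Disturb only one job $\tau\ge0$, chosen such that $M$ does not divide $\tau+p$. None of its steps falls on a transmission. Let every $\omega_i$ be the unit vector of the same uniformly random leaf $\varepsilon$. Then $\Delta(\varepsilon_{<j})=p\varepsilon_j$, while $u(\varepsilon_{<j})$ depends only on $\varepsilon_{<j}$. The sum in (12) for this leaf has mean $p\sum_j\lambda_j$. Hence $\rho_{\rm per}\ge p\ln(p+1)$.

*Triggering rule.* Let $P:=2M+1$ and $\theta:=2/r$. The ETC transmits at all multiples of $P$, and whenever some job is at a step $j$ with $\lambda_j\mu_j>\theta$. A job has at most $\kappa/\theta$ such steps. By (7), an interval $I$ contains at most
$$1+\frac{|I|}P+\frac{|I|+2L}\theta\le1+r|I|+rL$$
transmissions, so (2) holds. Since $P$ and $M$ are coprime, each *run* of consecutive silent steps of a job has length less than $P$.

*Control law.* At silent times, the input is zero. Consider a step $j$ with a transmission and a word $\nu$ of length $j-1$. Let $D(\nu)$ be the sum of the terms in (12), along $\nu$, over the maximal run immediately preceding this step. It is zero if there is no such run. Call the child of $\nu$ with the larger value of $|\mu|$ *heavy*, breaking ties by a fixed rule. Choose $u(\nu)$ so that term $j$ equals $-D(\nu)$ for the heavy child. It then equals $D(\nu)$ for the other child. All required quantities have appeared in the output.

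*Cost.* Fix a job and a leaf $\varepsilon$. A maximal run and the transmitting step that closes it together contribute $0$ if the leaf takes the heavy child at that step, and $2D$ otherwise. If the job has no silent step, the sum is zero. Otherwise, let $j^*$ be its last silent step. Each silent term has modulus at most $\lambda_j\mu_j\le\theta$. The last run, with its closing step if there is one, therefore contributes at most $2P\theta$.

Put $s_i:=|\mu(\varepsilon_{<i},-\varepsilon_i)|$. These values belong to disjoint subtrees, so $\sum_{i\le j^*}s_i\le\mu_{j^*}$. Consider an earlier run, closed at a step $l<j^*$ where the leaf does not take the heavy child. Then $|\mu(\varepsilon_1\cdots\varepsilon_l)|\le s_l$, and every $j$ in the run satisfies
$$
|\Delta(\varepsilon_{<j})|\le s_j+|\mu(\varepsilon_1\cdots\varepsilon_j)|\le\sum_{i=j}^ls_i+s_l\le2\sum_{i=j}^ls_i .
$$
Since $\lambda_j\le\lambda_{j^*}$, this run contributes at most $4P\lambda_{j^*}\sum_is_i$, where $i$ ranges over the run and its closing step. These index sets are disjoint. All earlier runs together thus contribute at most $4P\lambda_{j^*}\mu_{j^*}\le4P\theta$. We conclude that $J\le6P\theta=12(2M+1)/r$. ∎
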